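# How Much Context Drift Can Blocks of Skipped and Clicked Items Absorb?

Claude

*Autonomous unpublished manuscript*

## Abstract

SAROS trains a recommender system on blocks, each made of consecutive skipped items and the click that ends them. Its motivation is that preferences are best read within a local context. We ask how much change of context such blocks can absorb. A hidden context governs both the items displayed and the user's propensity to click. It jumps arbitrarily at every click and moves by at most $\delta$ at every skip.

If the context can react to the skipped items, we prove that the minimax error from $N$ blocks is of order $N^{-1/2}+\delta$, and that SAROS attains it. If it cannot, SAROS can be beaten and the best possible error is of order $\delta^2$. Reaching that error takes blocks of length $\Theta(\log^3(1/\delta))$ and $\exp(\Theta(\log^3(1/\delta)))$ blocks. We determine the whole transition from $\delta$ to $\delta^2$, up to constants in the exponent.

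## 1 Introduction

This paper studies the block strategy SAROS [Burashnikova et al., 2021] in two kinds of changing environment. In both, the user's state and the display policy may change completely after a click, for instance because the system has just updated its weights. In the first kind, called *reactive*, they also drift inside a block in response to the skipped items. In the second, called *passive*, the drift inside a block does not depend on which items were skipped.

The authors of SAROS argue that comparisons within a block reflect preferences better than comparisons across a whole history. Their analysis, however, assumes that learning does not affect the data, and treats the block gradient as a noisy version of the global ranking gradient. It therefore cannot exhibit that advantage. We model the context explicitly and find the best accuracy that any method can extract from the blocks.

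Theorem 1 shows that jumps at clicks cause no bias in SAROS, and that SAROS is minimax optimal under reactive drift. Theorem 2, the main result, gives the minimax error under passive drift. For example, with blocks of unlimited length and $N=\delta^{-a}$, $a\ge3$, this error is $\delta^{2-\Theta(1/\sqrt a)}$. Thus no polynomial amount of data reaches $\delta^2$, while a quasi-polynomial amount does. Section 3 compares these results with earlier work.

## 2 Framework and Problem Setting

### 2.1 Learning Objective

There are $M\ge2$ items. A user, or a group of users with common tastes, has unknown scores
$$\theta\in\Theta=\Big\{\theta\in[-1,1]^M:\ \sum_i\theta_i=0\Big\}.$$
A *context* is a pair $(\alpha,q)$. The propensity to click $\alpha$ lies in $[\alpha_-,\alpha_+]$, where $\alpha_-<\alpha_+$. The display distribution $q$ has all entries at least $1/(2M)$.

At position $t$ of a block, an item $X_t\sim q_t$ is shown and is clicked with log-odds $\alpha_t+\theta_{X_t}$. The block ends at the position $L$ of its first click, or after $K$ skips, in which case we write $L>K$. Here $2\le K\le\infty$. The objective is to estimate $\theta$ from $N$ blocks without seeing the contexts.

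A *$\delta$-path* is a sequence of contexts with $|\alpha_{t+1}-\alpha_t|\le\delta$ and $\|q_{t+1}-q_t\|_\infty\le\delta$. Throughout, $\delta$ is below a sufficiently small constant. All constants, including $c,C>0$ and those in $O(\cdot)$, depend only on $M$ and $\alpha_\pm$.

For a given context, put $\lambda=e^\alpha$, let $z$ be the probability of a skip, and let $f$ be the law of the item given a skip. Item $i$ is shown and skipped with probability $zf(i)$. It is shown and clicked with probability $zf(i)\lambda e^{\theta_i}$. Along a fixed path, with $S_k=z_1\cdots z_k$, we therefore have
$$\mathbb P(L=k,\ X_1=i_1,\dots,X_k=i_k)=S_k\lambda_ke^{\theta_{i_k}}\prod_{t\le k}f_t(i_t).\tag{1}$$
Uniformly over contexts and scores, $f\ge c$ and $z\in[z_-,z_+]\subset(0,1)$. Along a $\delta$-path, $\log z_t$, $\log\lambda_t$ and $f_t$ change by $O(\delta)$ per step.

### 2.2 Algorithms

We use SAROS with one click per block and with the scores as weights, without regularization or bot thresholds. The loss of a block is
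$$\hat{\mathcal L}_{\mathcal B}(\omega)=\frac1{L-1}\sum_{t<L}\log\big(1+e^{\omega_{X_t}-\omega_{X_L}}\big)$$
if $2\le L\le K$, and zero otherwise. Starting from any $\omega^1\in\Theta$, the $j$-th block gives the update
$$\omega^{j+1}=\mathrm{Proj}_\Theta\big(\omega^j-\eta_j\nabla\hat{\mathcal L}_{\mathcal B_j}(\omega^j)\big).$$

The second method is a minimum-distance estimator with a finite horizon $2\le n\le K$. Let $\mathcal P_n(\theta)$ be the set of laws of a block truncated after position $n$, obtained by mixing over $\delta$-paths. Let $\hat P$ be the empirical law of the truncated blocks. The estimator returns a pair $(\hat\theta,P')$, with $P'\in\mathcal P_n(\hat\theta)$, that minimizes $\|P'-\hat P\|_1$. A minimizer exists by compactness.

### 2.3 Convergence Analysis

The two kinds of environment are defined as follows.

**Assumption 1.**

1. Each context is chosen before its item is drawn, as an arbitrary randomized function of the past. The contexts of each block form a $\delta$-path.
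2. The whole path of each block is chosen before that block starts.

An environment is *reactive* if it satisfies the first condition, and *passive* if it satisfies both. Neither condition restricts the jump between blocks, so blocks may be dependent and the display may depend on the current weights. We write $R_{\rm re}$ and $R_{\rm pa}$ for the minimax risks $\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta\|_2$. The supremum is over $\Theta$ and the corresponding environments.

**Theorem 1.** *There is a constant $\kappa>0$ such that, for all $N$, $K$ and $\delta\ge0$, SAROS with $\eta_j=2/(\kappa(j+1))$ satisfies*
$$\mathbb E\|\omega^{N+1}-\theta\|_2^2\le C\,(N^{-1}+\delta^2)$$
*in every reactive environment. Moreover,*
$$R_{\rm re}\ge c\,(N^{-1/2}+\delta),\qquad R_{\rm pa}\ge c\,(N^{-1/2}+\delta^2).$$
*In particular, SAROS is minimax optimal up to a constant factor under reactive drift.*

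*Proof.* **Upper bound.** Condition on the past and on the first context of block $j$. If that context stayed frozen, (1) would give the expected loss
$$\mathcal L_j(\omega)=\lambda\Big(\sum_{k=2}^Kz^k\Big)\sum_{i,i'}f(i)f(i')e^{\theta_i}\log\big(1+e^{\omega_{i'}-\omega_i}\big).$$
At $\omega=\theta$, the gradients of the terms $(i,i')$ and $(i',i)$ cancel. All pair weights are bounded below, so $\mathcal L_j$ is $\kappa$-strongly convex on $\Theta$ for a constant $\kappa$.

Couple the true and frozen blocks position by position. They differ with probability at most $\sum_tz_+^{t-1}Ct\delta\le C\delta$. Block gradients have norm at most $\sqrt2$, so the conditional mean of the true gradient is $\nabla\mathcal L_j(\omega^j)+O(\delta)$. With $e_j=\mathbb E\|\omega^j-\theta\|_2^2$, we obtain
$$e_{j+1}\le(1-2\kappa\eta_j)e_j+C\eta_j\delta\sqrt{e_j}+2\eta_j^2\le(1-\kappa\eta_j)e_j+C\eta_j\delta^2+2\eta_j^2.$$
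Thus $j(j+1)e_{j+1}\le(j-1)je_j+Cj\delta^2+C$. Summing over $j$ gives the bound.

**Lower bounds.** Let $\phi=(1,-1,0,\dots,0)$. Fix a compact interval $J$ of positive length inside $\{1/(1+e^\alpha):\alpha_-<\alpha<\alpha_+\}$. For $z\in J$ and small $\epsilon$, take
$$\theta^\epsilon_i=\log(1+\epsilon\phi_i)-\frac{\log(1-\epsilon^2)}M,\qquad \alpha=\log\frac{1-z}z+\frac{\log(1-\epsilon^2)}M,\qquad q=\frac{1+(1-z)\epsilon\phi}M.$$
At every position,
$$\mathbb P(\text{skip }i)=\frac zM,\qquad\mathbb P(\text{click }i)=\frac{(1-z)(1+\epsilon\phi_i)}M.\tag{2}$$
Call the resulting block law $P_{z,\epsilon}$.

We use Le Cam's two-point bound. If environments with scores $0$ and $\theta^\epsilon$ produce data within total variation $1/2$, the minimax risk is at least $c\epsilon$. Since $\mathrm{KL}(P_{z,\epsilon}\|P_{z,0})\le\epsilon^2$, both risks are at least $cN^{-1/2}$.

Now let $\theta=0$ and let $y$ be uniform on $[-1,1]$. Use the context with skip probability $z(1-\rho y)$ and display
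$$q=\big(1+(\rho y+\rho^2/3)\phi\big)/M.$$
Averaging over $y$ gives exactly (2), with $\epsilon=\rho^2/(3(1-z))$. If $\rho=c\delta$, drawing $y$ independently at every position defines a passive environment with block law $P_{z,\epsilon}$. Hence $R_{\rm pa}\ge c\delta^2$.

In a reactive environment we can reuse $y$. After a skip of item $i$, its conditional density is
$$\tfrac12(1-\rho y)\big(1+(\rho y+\rho^2/3)\phi_i\big)=\tfrac12+O(\rho).$$
Let $\Phi_i$ be the corresponding distribution function, and replace $y$ by $2\Phi_i(y)-1$. The new value is again uniform given the observations, so the block law is still $P_{z,\epsilon}$. The variable $y$ moves by $O(\rho)$, so the context moves by $O(\rho^2)$. We may therefore take $\rho=c\sqrt\delta$, which gives $R_{\rm re}\ge c\delta$. ∎

SAROS gains nothing from passivity in the worst case. Take $\theta=0$, a constant $\alpha$, $q_1=(1-\delta\phi)/M$, and uniform $q_t$ for $t\ge2$. The expected loss is proportional to
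$$\sum_{i,i'}(1-p\delta\phi_{i'})\log(1+e^{\omega_{i'}-\omega_i}),\qquad p=\mathbb E\big[(L-1)^{-1}\mid2\le L\le K\big]\ge c.$$
Its minimizer is $\omega_i=-\log(1-p\delta\phi_i)+\text{const}$, at distance at least $c\delta$ from $\theta$. By the recursion above, SAROS converges to this point at rate $N^{-1/2}$.

### 2.4 Optimal Rates under Passive Drift

If $N\delta^2<1$, Theorem 1 gives $R_{\rm pa}\asymp N^{-1/2}$. The next theorem covers all remaining cases.

**Theorem 2.** *Suppose that $N\delta^2\ge1$, and put*
$$d=\log(1/\delta),\qquad H=\min\{K,\ \log(N\delta^2)\}.$$
*Then*
$$c\,\delta\,e^{-CH}\le R_{\rm pa}\le C\,\delta\,e^{-cH}\qquad\text{if }H\le d,\tag{3}$$
$$c\,\delta^2e^{c\sqrt{d^3/H}}\le R_{\rm pa}\le C\,\delta^2e^{C\sqrt{d^3/H}}\qquad\text{if }H\ge d.\tag{4}$$
*In particular, as $\delta\to0$, SAROS is optimal up to a constant factor if and only if $H=O(1)$. An error $O(\delta^2)$ is attainable if and only if both $K$ and $\log N$ are $\Omega(\log^3(1/\delta))$.*

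The upper bound rests on two observations. Blocks that end later reveal the trend in the display, which a polynomial in the skip probability lets us cancel. Also, among the blocks that survive to a well-chosen position, the hidden skip probability is concentrated, so this polynomial needs to be small only on a short interval.

*Proof.* Steps 1–4 prove the upper bounds and Steps 5–6 the lower bounds. The last two assertions then follow, since the risk is nonincreasing in $N$ and $K$.

**Step 1: reduction to a stability bound.** Let $P\in\mathcal P_n(\theta)$, $P'\in\mathcal P_n(\theta')$ and $\xi=\|P-P'\|_1$. We will show that
$$\|\theta-\theta'\|_2\le e^{Cn}\xi+\begin{cases}C\delta e^{-cn}&\text{if }2\le n\le d,\\ C\delta^2e^{C\sqrt{d^3/n}}&\text{if }C_0d\le n\le d^3,\end{cases}\tag{5}$$
where $C_0$ is a large constant.

To see that this suffices, let $\bar P$ be the average of the conditional laws of the $N$ truncated blocks, each given the earlier blocks. Passivity gives $\bar P\in\mathcal P_n(\theta)$. There are at most $(2M)^n$ outcomes, and each coordinate of $\hat P-\bar P$ is an average of martingale differences bounded by $1$. The minimum-distance estimator therefore satisfies
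$$\mathbb E\|P'-\bar P\|_1\le2\,\mathbb E\|\hat P-\bar P\|_1\le2(2M)^nN^{-1/2}.$$

Take $n=\max\{2,\lfloor c_0\min(H,d^3)\rfloor\}$ with $c_0$ small. Since $N^{-1/2}\le\delta e^{-H/2}$, the first term of (5) has mean at most $C\delta e^{-H/4}$. This proves the upper bound in (3), and the one in (4) when $H\ge C'd$ for a large constant $C'$. For $d\le H\le C'd$, the upper bound in (4) already follows from Theorem 1.

In proving (5) we may assume $\xi\le z_-^n/2$, since otherwise the first term exceeds the diameter of $\Theta$. The survival functions $F(k)=P(L>k)$ and $F'(k)=P'(L>k)$ then have ratio $F'/F\in[1/2,3/2]$ for $k\le n$. Also $n^2\delta\le1$, because $\delta$ is small.

**Step 2: a signed comparison of adjacent items.** Fix $t\ge2$ and real numbers $a_0=1,a_1,\dots,a_D$ with $t+D\le n$. Represent $P$ as a mixture of paths. Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[S_t\,\cdot\,]/F(t)$ denote expectation over the path given $L>t$. Define
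$$Y_j=\lambda_{t+j}\frac{S_{t+j}}{S_t},\qquad\mathcal E=\tilde{\mathbb E}\Big[\Big|\sum_ja_jY_j\Big|+\delta\sum_j|a_j|Y_j\Big],$$
and define $\mathcal E'$ likewise from $P'$. We claim that
$$\|\theta-\theta'\|_2\le C\delta(\mathcal E+\mathcal E')+Cz_-^{-n}\|a\|_1\,\xi.\tag{6}$$

Put $y_l=e^{\theta_l-\theta'_l}-1$. Let $i$ maximize and $i'$ minimize $y_l$. Both score vectors sum to zero, so $y_i\ge0\ge y_{i'}$ and $y_i-y_{i'}\asymp\|y\|_\infty\asymp\|\theta-\theta'\|_2$. Consider
$$\Psi=\sum_{j=0}^Da_j\mathbf 1_{\{L=t+j\}}\,e^{-\theta'_{X_L}}\big(\mathbf 1_{\{X_{t-1}=i',\,X_t=i\}}-\mathbf 1_{\{X_{t-1}=i,\,X_t=i'\}}\big).$$
Let $\Delta=f_{t-1}(i')f_t(i)-f_{t-1}(i)f_t(i')$, which is $O(\delta)$. By (1),
$$\begin{aligned}\frac{\mathbb E_P\Psi}{F(t)}={}&\tilde{\mathbb E}\Big[\lambda_t\big(y_if_{t-1}(i')f_t(i)-y_{i'}f_{t-1}(i)f_t(i')\big)\Big]\\&+\tilde{\mathbb E}\Big[\Delta\sum_{j\ge0}a_jY_j\Big]+\tilde{\mathbb E}\Big[\Delta\sum_{j\ge1}a_jY_j\langle f_{t+j},y\rangle\Big].\end{aligned}$$
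The first term is at least $c\|\theta-\theta'\|_2$, and the second is $O(\delta\mathcal E)$. The same identity holds under $P'$ with $y=0$, so
$$|\mathbb E_P\Psi|\le|\mathbb E_{P'}\Psi|+C\|a\|_1\xi\le CF(t)\delta\mathcal E'+C\|a\|_1\xi.$$
For $t=2$ and $D=0$ the third term is absent, and we get $\|y\|_\infty\le C(\delta+\xi)$. For general $t$ and $a$, this bounds the third term by $C\delta\mathcal E+C\|a\|_1\xi$ in absolute value. Hence (6) holds.

Along a $\delta$-path,
$$Y_j=\lambda_tz_t^{\,j}\big(1+O(j^2\delta)\big).\tag{7}$$
If $n\le d$, take $t=2$ and $\sum_ja_jx^j=(1-x)^{n-2}$. Since $\delta\le e^{-n}$,
$$\mathcal E,\ \mathcal E'\le C(1-z_-)^{n-2}+Cn^22^n\delta\le Ce^{-cn}.$$
This proves the first case of (5).

**Step 3: a position where the survivors are alike.** Suppose that $C_0d\le n\le d^3$, and let $\ell=\lceil\sqrt{nd}\,\rceil$. The slopes
$$s_r=\frac1\ell\log\frac{F((r+1)\ell)}{F(r\ell)},\qquad0\le r<\lfloor n/\ell\rfloor,$$
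lie in $[\log z_-,0]$. By telescoping, some $r\ge1$ satisfies $s_r-s_{r-1}\le Cd/\ell$. Set $t=r\ell$ and $\zeta=e^{s_r}$.

We have $\tilde{\mathbb E}[S_{t\pm\ell}/S_t]=F(t\pm\ell)/F(t)$ and $S_{t\pm\ell}/S_t=z_t^{\pm\ell}e^{O(\ell^2\delta)}$. It follows that
$$\tilde{\mathbb E}\big[(z_t/\zeta)^\ell+(z_t/\zeta)^{-\ell}\big]\le e^{C_1d},$$
with $C_1\ge1$ independent of $C_0$. Since $F'\asymp F$, we may choose $C_1$ so that this also holds for $P'$, with the same $t$ and $\zeta$.

Put $u=(C_1+1)d/\ell$, $\bar z=\zeta e^u$ and $w=z_t/\bar z$. For both mixtures, the moment bound and Markov's inequality give
$$\tilde{\mathbb P}\big(w\notin[e^{-2u},1]\big)\le\delta,\qquad\tilde{\mathbb E}\,w^\ell\le\delta.\tag{8}$$
Choose $C_0$ large enough that $u\le1/(2e)$. We also have $1\le ud\le C\sqrt{d^3/n}$ and $d/u\le\ell/2$.

**Step 4: the cancelling polynomial.** Let $k=\lfloor1/(2eu)\rfloor\ge1$. A sum of independent exponential variables with rates $1+j^2$, $0\le j\le k$, has distribution function $x\mapsto B(e^{-x})$, where
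$$B(w)=1-\sum_{j=0}^kg_jw^{1+j^2},\qquad g_j=\prod_{0\le l\le k,\ l\ne j}\frac{1+l^2}{l^2-j^2}.$$
We have $\prod_{l=0}^k(1+l^2)\le(k!)^2\sinh(\pi)/\pi<4(k!)^2$. The product $\prod_{l\ne j}|l^2-j^2|$ equals $(k!)^2$ for $j=0$, and equals $(k-j)!(k+j)!/2\ge(k!)^2/2$ otherwise. Thus $|g_j|\le8/(1+j^2)$, and the sum $\|B\|_1$ of the absolute coefficients is at most $18$.

Bounding each exponential density by its rate gives, for $0\le x\le1/(ek)$,
$$0\le B(e^{-x})\le\frac{4(k!)^2x^{k+1}}{(k+1)!}\le e^{-k}.$$
Let $Q=B^{\lceil d/k\rceil}=\sum_jQ_jw^j$. Since $\lceil d/k\rceil\le12ud$, we have
$$Q_0=1,\qquad\deg Q\le d/u,\qquad\|Q\|_1\le e^{C\sqrt{d^3/n}},\qquad|Q|\le\delta\ \text{ on }[e^{-2u},1].$$

Define $\sum_ja_jx^j=(1-x/\bar z)^2Q(x/\bar z)$. Then $D\le\ell$, $t+D\le n$ and $\|a\|_1\le e^{Cn}$. With $Z_j=Y_j/\bar z^j$,
$$\sum_ja_jY_j=\sum_jQ_j\,(Z_j-2Z_{j+1}+Z_{j+2}).$$
The ratios $\varrho_j=Z_{j+1}/Z_j$ satisfy $\varrho_j=w+O((j+1)\delta)$ and $\varrho_{j+1}-\varrho_j=O(\delta)$. When $w\le1$, (7) and $n^2\delta\le1$ therefore give
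$$\begin{aligned}Z_j-2Z_{j+1}+Z_{j+2}&=Z_j\big[(1-\varrho_j)^2+\varrho_j(\varrho_{j+1}-\varrho_j)\big]\\&=\lambda_tw^j(1-w)^2+O(\delta)\,w^j\big(1+(j+1)(1-w)\big)^2\\&=\lambda_tw^j(1-w)^2+O(\delta).\end{aligned}$$
Hence $|\sum_ja_jY_j|\le C\delta\|Q\|_1$ whenever $w\in[e^{-2u},1]$.

On every path, (7) gives $\sum_j|a_j|Y_j\le C\|Q\|_1(1+w^\ell)$. Combining these two bounds with (8) yields $\mathcal E,\mathcal E'\le C\delta\|Q\|_1$. By (6), the second case of (5) follows.

**Step 5: drift that exactly imitates a preference.** Fix constants $x_0$ and $0<b\le1/4$ such that
$$[x_0-2\sqrt b,\ x_0+2b+2\sqrt b]\subset\log J.$$
Let $n\le K$ be finite and let $0<u\le\sqrt b$. Let $\sigma$ be a signed measure on $[e^{-u},1]$ with $\int d\sigma=1$ and total variation norm $\|\sigma\|$. Put
$$\beta=\sum_{j=1}^n\Big|\int w^jd\sigma\Big|,\qquad V=\|\sigma\|\,e^{nu^2/(4b)},\qquad\gamma=c_*\min\Big\{\frac\delta\beta,\ \frac1{n^2V}\Big\},\tag{9}$$
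where $c_*$ is a small constant and $\delta/0=\infty$. We construct two passive environments with independent blocks, and with scores $0$ and $\theta^{\gamma\delta}$, whose block laws agree exactly up to position $n$.

Let $G(k)=\exp(x_0k+bk^2/n)$. This is the $k$-th moment of $z$ when $\log z\sim\mathcal N(x_0,2b/n)$. Let $\nu$ be the restriction of that law to $J$. Tilting by $z^k$ moves the normal mean to $x_0+2bk/n$, so Chebyshev's inequality gives
$$G(k)/2\le\int z^kd\nu\le G(k)\qquad(0\le k\le n).$$

For $0\le s<n$, put $\zeta_s=e^{x_0+2bs/n}$ and define a signed measure $\tau_s$ on $J$ by
$$\int g\,d\tau_s=G(s)\int g(\zeta_sw)(\zeta_sw)^{-s}\,d\sigma(w).$$
Since $G(s)\zeta_s^{k-s}=G(k)e^{-b(k-s)^2/n}$ and $u|k-s|-b(k-s)^2/n\le nu^2/(4b)$, we have
$$\int z^kd\tau_s=G(k)e^{-b(k-s)^2/n}\int w^{k-s}d\sigma,\qquad\int z^kd|\tau_s|\le VG(k).\tag{10}$$

Let $\mu=\nu+(nV)^{-1}\sum_s|\tau_s|$. Its moments $m_k$ lie in $[G(k)/2,2G(k)]$ for $0\le k\le n$. Define
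$$h_s=\frac{d\tau_s}{d\mu},\qquad\pi_s=\frac{m_s-m_{s+1}}{G(s)},\qquad\chi_{s,k}=\frac{\mathbf 1_{\{k>s\}}}{m_k}\int z^kd\tau_s.$$
Then $|h_s|\le nV$ and $0\le\pi_s\le2$. By (10), $\sum_s|\chi_{s,k}|\le2\beta$. For $v\in\{\pm1\}^n$ and $0\le k\le n$, set
$$W_k(z,v)=z^k\Big(1+\gamma\sum_{s=0}^{n-1}\pi_sv_{s+1}\big(h_s(z)-\chi_{s,k}\big)\Big).$$
By (9), the factor in parentheses lies in $[1/2,3/2]$ and varies with $k$ by at most $8c_*\delta$.

The first environment has $\theta=0$. For each block it draws $(z,v)$ from the probability measure $2^{-n}W_0(z,v)\mu(dz)/m_0$. At position $k\le n$ it uses
$$z_k=W_k/W_{k-1},\qquad\alpha_k=\log\frac{1-z_k}{z_k},\qquad q_k=\frac{1+\delta v_k\phi}M,$$
and it keeps the context constant afterwards. Since $|z_k-z|\le16c_*\delta$, this is a $\delta$-path when $c_*$ is small.

Given $(z,v)$, the probability that $L>k$ is $W_k/W_0$. The definition of $\chi_{s,k}$ removes all terms with $s<k$ from the integral of $W_k$:
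$$\int W_k\,d\mu=m_k+\gamma\sum_{s\ge k}\pi_sv_{s+1}\int z^kd\tau_s.$$
Summing over the later signs and using $\int z^sd\tau_s=G(s)$, we find
$$\mathbb P(L>k,\ v_1,\dots,v_k)=2^{-k}\frac{m_k}{m_0},\qquad\mathbb P(L=k,\ v_1,\dots,v_k)=2^{-k}(1+\gamma v_k)\frac{m_{k-1}-m_k}{m_0}.$$

Because $\theta=0$, items and clicks are independent given the path. So, given the length of the truncated block, its items are independent, the skipped ones are uniform, and a clicked one has law $(1+\gamma\delta\phi)/M$. Up to position $n$, this is exactly the law $\int P_{z,\gamma\delta}\,\mu(dz)/m_0$. We take this mixture as the second environment.

The two data sets have the same law if $n=K$. Otherwise they are within total variation $Nz_+^n$. Therefore
$$R_{\rm pa}\ge c\gamma\delta\qquad\text{whenever }n=K\text{ or }Nz_+^n\le1/2.\tag{11}$$

**Step 6: choice of $\sigma$.** We first prove the lower bound in (3). If $H<K$, it follows from Theorem 1, since $N^{-1/2}=\delta e^{-H/2}$.

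If $H=K$, take $n=K$ and $u=\sqrt b$. Let $\sigma$ carry the Lagrange weights for evaluation at $0$ from $n+1$ equally spaced nodes spanning $[e^{-u},1]$. Then
$$\beta=0,\qquad\|\sigma\|\le\frac1{n!}\Big(\frac{2n}{1-e^{-u}}\Big)^n\le e^{Cn},$$
and (11) gives the bound.

For (4), take $n=\min\{K,\lceil C\log N\rceil\}$, with $C\ge1$ large enough for (11). Since $H\ge d$, we have $\log N\le3\log(N\delta^2)$, and so $H\le n\le CH$. Put $u=\sqrt{bd/n}$ and $I=[1-u/2,1]\subset[e^{-u},1]$. We use the following published result.

> **[Borwein, Erdélyi and Kós, 1999, Theorem 5.1].** There are absolute constants $c_1,c_2>0$ with the following property. If $g$ is analytic in the open unit disc and $|g(w)|\le1/(1-|w|)$, then $|g(0)|^{c_1/a}\le e^{c_2/a}\sup_{[1-a,1)}|g|$ for every $a\in(0,1]$.

Let $A=\exp((c_2-ud/8)/c_1)$. If $A>1$ or $n>d^3$, then $d^3/H\le C$, and the bound $R_{\rm pa}\ge c\delta^2$ of Theorem 1 suffices. Assume that neither holds.

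Let $Q$ be a real polynomial with $Q_0=1$ and $|Q_j|\le1/A$ for $j\ge1$. Applying the cited theorem to $AQ$, with $a=u/2$, gives $\sup_I|Q|\ge e^{-d/4}$. By homogeneity, every real polynomial of degree at most $n$ satisfies
$$|Q_0|\le\max\Big\{e^{d/4}\sup_I|Q|,\ \ A\max_{1\le j\le n}|Q_j|\Big\}.$$

Apply the Hahn–Banach and Riesz theorems in $C(I)\times\mathbb R^n$. They give a signed measure $\sigma$ on $I$ and a vector $x\in\mathbb R^n$ such that, for all these polynomials,
$$Q_0=\int Q\,d\sigma+\sum_{j=1}^nx_jQ_j,\qquad\|\sigma\|\le e^{d/4},\qquad\|x\|_1\le A.$$
Testing on monomials shows that $\int d\sigma=1$ and $\beta\le A$. Furthermore, $V\le e^{d/2}$ and $n^2\le d^6\le e^{d/4}$. Consequently,
$$\gamma\ge c_*\,\delta\min\{A^{-1},e^{d/4}\}\ge c\,\delta\,e^{c\sqrt{d^3/n}}.$$
Together with (11) and $n\le CH$, this proves the lower bound in (4). ∎

## 3 Compared Approaches

- **Global ranking loss.** The loss used by BPR [Rendle et al., 2009], applied to displayed items, pairs every click with every skip. It is minimized by the empirical log-odds of the items, and is inconsistent here even for $\delta=0$. Indeed, take $\theta=0$ and give each block one of the two contexts $(\alpha_\pm,(1\pm\phi/2)/M)$ at random. The click rate of item 1 then exceeds that of item 2 by a constant.

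- **Conditional logit and case-crossover designs.** Removing a constant propensity by comparisons within a stratum is classical [Chamberlain, 1980]. Comparing an event with the periods just before it is the case-crossover design [Maclure, 1991]. Vines and Farrington [2001] and Shahn et al. [2020] study its bias and give conditions for its validity. The gradient cancellation in Theorem 1 is this known mechanism. Those works analyse particular estimators, whereas our lower bounds apply to all methods.

- **Trend correction.** Suissa [1995] corrects exposure trends using controls, and Wang et al. [2011] use later cases for that purpose. Greenland [1996] observed that such corrections can fail when trends vary with hidden risk. The statistic $\Psi$ builds on the idea of using later cases. To our knowledge, Theorem 2 is the first determination of how much of this bias can be removed when risk and trend are arbitrarily dependent.

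- **Bidirectional comparisons** [Navidi, 1998]. Suppose that a passive path continued through the click. Let $T_{ii'}$ be the probability that positions 1 and 2 contain a click on $i$ and a skip of $i'$, in either order. With $\Delta$ as in Step 2 for $t=2$,
$$e^{-\theta_i}T_{ii'}-e^{-\theta_{i'}}T_{i'i}=\mathbb E\big[z_1z_2(\lambda_2-\lambda_1)\Delta\big]=O(\delta^2).$$
Two positions and $\delta^{-4}$ observations would then give error $O(\delta^2)$. The quasi-polynomial cost in Theorem 2 is therefore caused by the jump at the click.

- **Polynomial methods.** Davezies et al. [2021] obtain exponentially shrinking identified sets for average effects in fixed-effects logit panels. Minimum-distance estimation and extremal polynomials are combined in population recovery [De et al., 2017; Polyanskiy et al., 2017], and we borrow that general strategy. The square exponents in Step 4 follow Borwein et al. [1999]. The additional ingredients here are the choice of position in Step 3, the control of the moving skip probability in Step 4, and the exact construction in Step 5.

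## 4 Conclusion

We have given two answers to the question of how much drift blocks can absorb. First, SAROS tolerates arbitrary changes of context at clicks, and its error $N^{-1/2}+\delta$ is optimal when the context reacts to skips. Second, under passive drift the error can fall to $\delta^2$, and this happens exactly when both the allowed block length and the logarithm of the sample size reach order $\log^3(1/\delta)$.

The results concern a fixed catalogue and a common score vector. We have not optimized the constants, and we make no claim of computational efficiency for the minimum-distance estimator.

## References

- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79:22–46, 1999.
- A. Burashnikova, Y. Maximov, M. Clausel, C. Laclau, F. Iutzeler and M.-R. Amini. Learning over no-preferred and preferred sequence of items for robust recommendation. *JAIR* 71, 2021. Extended abstract: arXiv:2202.13240.
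- G. Chamberlain. Analysis of covariance with qualitative data. *Review of Economic Studies* 47, 1980.
- L. Davezies, X. D'Haultfœuille and L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.
- A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
- S. Greenland. Confounding and exposure trends in case-crossover and case-time-control designs. *Epidemiology* 7, 1996.
- M. Maclure. The case-crossover design: a method for studying transient effects on the risk of acute events. *American Journal of Epidemiology* 133, 1991.
- W. Navidi. Bidirectional case-crossover designs for exposures with time trends. *Biometrics* 54, 1998.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
- S. Rendle, C. Freudenthaler, Z. Gantner and L. Schmidt-Thieme. BPR: Bayesian personalized ranking from implicit feedback. *UAI*, 2009.
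- Z. Shahn, M. Hernán and J. Robins. A formal causal interpretation of the case-crossover design. arXiv:2005.00221, 2020.
- S. Suissa. The case-time-control design. *Epidemiology* 6, 1995.
- S. Vines and C. Farrington. Within-subject exposure dependency in case-crossover studies. *Statistics in Medicine* 20, 2001.
- S. Wang et al. Future cases as present controls to adjust for exposure trend bias in case-only studies. *Epidemiology* 22, 2011.
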